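\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\hZ}{\widehat{Z}_{T,\Delta}}
\newcommand{\hH}{\widehat{H}_{T,\Delta}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\begin{document}
\begin{center}
\textbf{ON A CRITERION AND A SHARP RATE OF ASYMPTOTIC NORMALITY\\ FOR CROSS-CORRELOGRAM IRF ESTIMATORS\\ IN SPACES OF CONTINUOUS FUNCTIONS}
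\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear time-invariant system with a Wiener input and two outputs is considered. The unknown component $H\in L_2(\R)$ of its impulse response function (IRF) is estimated by cross-correlating the outputs. We prove that the centred estimator is asymptotically normal in $C[a,b]$ if and only if the output of the unknown channel is sample continuous. Otherwise its normalised uniform norm tends to infinity. In particular, the entropy assumption in the theorem of Blazhievska and Zaiats can be deleted. The criterion follows from a non-asymptotic Gaussian coupling in the uniform norm. For short-memory systems, the averaging length $T$ contributes $T^{-1/2}$ to the coupling error, and this order cannot be improved. We also construct asymptotically exact confidence bands from the observations alone.
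\end{abstract}

\section{Introduction}

A standard way to identify a linear system is to drive it by noise and to correlate the response with a reference signal. We study the single-input double-output model of (Blazhievska and Zaiats 2018, 2019), where one Wiener process $W$ feeds two channels:
\[
Y(t)=\int_{-\infty}^{\infty}H(t-s)\,dW(s),\qquad X_\Delta(t)=\int_{-\infty}^{\infty}g_\Delta(t-s)\,dW(s).
\]
The kernel $H$ is unknown. The kernel $g_\Delta$ is chosen by the observer and approaches a multiple of Dirac's delta as $\Delta\to\infty$. The estimator $\hH$ of $H$ is the cross-correlogram of $Y$ and $X_\Delta$ over $[0,T]$, and the question is when $\hZ=\sqrt T(\hH-\E\hH)$ is asymptotically normal in $C[a,b]$.

The finite-dimensional distributions of $\hZ$ converge to those of a non-stationary Gaussian process $Z$ for every $H\in L_2(\R)$ (Blazhievska and Zaiats 2018). The main result of (Blazhievska and Zaiats 2019), their Theorem~3.1, gives convergence in $C[a,b]$ if the outputs are sample continuous and, in addition,
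\begin{equation}\label{old}
\int_{0+}\HH_{\sqrt\sigma}(\varepsilon)\,d\varepsilon<\infty .
\end{equation}
Here $\sigma$ is a multiple of the mean-square pseudometric of $Y$, and $\HH$ is the metric entropy. Single-output systems were treated in (Buldygin, Utzet and Zaiats 2004) and (Buldygin and Blazhievska 2009), and the parent problem for correlograms in (Buldygin and Zaiats 1995). The same condition (\ref{old}) is imposed in (Blazhievska 2020, Theorems 2.4 and 3.10). Tail bounds for the estimation error are given in (Kozachenko and Rozora 2016), and general Malliavin--Stein bounds in Banach spaces in (Bourguin and Campese 2025). To our knowledge, (\ref{old}) has remained the weakest known condition for the present model, and no rate was available in this central limit theorem (CLT).

We obtain the following results:
\begin{itemize}
\item the CLT in $C[a,b]$ holds if and only if $\int_{0+}\HH_\sigma^{1/2}(\varepsilon)\,d\varepsilon<\infty$, that is, if and only if $Y$ is sample continuous (Theorem~\ref{T1});
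\item under this condition alone, $\hZ$ and $Z$ can be coupled with an explicit error bound in the uniform norm which tends to zero (Theorem~\ref{T2});
\item for short-memory systems the bound has the sharp order $T^{-1/2}$ in $T$, however rough $Y$ is, and it also covers intervals that grow with $T$ (Theorem~\ref{T3}).
\end{itemize}

Condition (\ref{old}) arises from chaining $\hZ$ as a process with exponential tails. We instead make $\hZ$ conditionally Gaussian and stationary by decoupling (de la Pe\~na and Gin\'e 1999). We then use the concavity of the entropy integral, an idea of Fernique developed in (Marcus and Pisier 1981). For the coupling, we diagonalise the estimator by a variant of the classical circulant approximation of Toeplitz forms. The dyadic scheme of (Koml\'os, Major and Tusn\'ady 1975) is then run independently in each frequency band. Its combination with Haar expansions is known; see (Grama and Nussbaum 2002). The necessity proof removes phases by contraction, as is done for random Fourier series in (Kahane 1985, Chapter~5).

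Section~2 fixes the setting. Section~3 states and proves the main theorems. Confidence bands are the subject of Section~4, examples are given in Section~5, and Section~6 concludes. Proofs end with $\Box$, remarks with $\triangleleft$, and examples with $\Diamond$.

\section{Definitions and preliminaries}

\paragraph{Notations.}
\begin{itemize}
\item $\phi^*(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt$ is the Fourier--Plancherel transform. Integrals without limits are over $\R$.
\item An interval $[a,b]$ with $a<b$ is fixed. We write $\|\cdot\|$ for the uniform norm on it and $\|\cdot\|_p$ for the norm of $L_p$.
\item $\WW(U,V)$ is the Wasserstein distance in $C[a,b]$, that is, the infimum of $\E\|U-V\|$ over all couplings.
\item $C$ denotes absolute constants. Constants $K$ may depend on $H$, on the family $(g_\Delta)$ and on $[a,b]$. Both may change from line to line.
\item The Cauchy and Fej\'er densities are
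\[
p_T(u)=\frac{T}{\pi(1+T^2u^2)},\qquad \Phi_T(u)=\frac1{2\pi T}\Big(\frac{\sin(Tu/2)}{u/2}\Big)^2 .
\]
They satisfy $\Phi_T\le 3p_T$ and $p_T*p_T=p_{T/2}\le2p_T$.
\end{itemize}
All processes below are mean-square continuous. Their suprema are taken over rational points, so an expected supremum equals the supremum of the expected maxima over all finite subsets of the interval.

\paragraph{The model and main assumptions.} The kernels $H$ and $g_\Delta$, $\Delta>0$, are real and belong to $L_2(\R)$. Each $g_\Delta$ is even. For some $c>0$, the real even functions $m_\Delta=g_\Delta^*/c-1$ satisfy
\begin{equation}\label{g}
\sup_{\Delta>0}\|m_\Delta\|_\infty<\infty,\qquad m_\Delta\to0\ \text{ locally uniformly as }\Delta\to\infty .
\end{equation}
These are assumptions (1a)--(1d) of (Blazhievska and Zaiats 2019). Unlike that paper, we do not assume the outputs to be continuous. Throughout, $f=|H^*|^2$.

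\paragraph{Cross-correlogram estimators.} Take measurable modifications of the outputs and put
\[
\hH(\tau)=\frac1{cT}\int_0^TY(t+\tau)X_\Delta(t)\,dt,\qquad \hZ(\tau)=\sqrt T\big[\hH(\tau)-\E\hH(\tau)\big].
\]
The mean $\E\hH=c^{-1}H*g_\Delta$ is continuous. Almost all paths of the outputs are locally square integrable, and translation is continuous in $L_2$. Hence $\hZ$ is always a.~s. continuous.

\paragraph{The limiting process.} For a real $G\in L_2(\R)$ and a Wiener process $B$ on $[0,\infty)$, let
\[
Z_G(\tau)=\int_0^\infty\big[G(\tau+s)+G(\tau-s)\big]\,dB(s).
\]
Put $Z=Z_H$. By Plancherel's identity,
\begin{equation}\label{cov}
\E Z(\tau_1)Z(\tau_2)=\frac1{2\pi}\int\Big[e^{i(\tau_1-\tau_2)\lambda}|H^*(\lambda)|^2+e^{i(\tau_1+\tau_2)\lambda}H^*(\lambda)^2\Big]d\lambda ,
\end{equation}
so $Z$ is the limit found by Blazhievska and Zaiats.

\paragraph{Preliminary information.} For a pseudometric $\rho$, let $\NN_\rho(\varepsilon)$ be the least number of closed $\rho$-balls of radius $\varepsilon$, centred in $[0,1]$, that cover $[0,1]$. Put $\HH_\rho=\log\NN_\rho$. A function $\rho(t)$ of one variable stands for the pseudometric $\rho(|t_1-t_2|)$.

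Let $\mu$ be a finite measure on $\R$ with total mass $|\mu|$; densities are identified with measures. Denote by $\Gamma_\mu$ the centred stationary Gaussian process with covariance $\int\cos(\lambda t)\,\mu(d\lambda)$, and set
\[
d_\mu^2(t)=\int|e^{i\lambda t}-1|^2\mu(d\lambda),\qquad D_R(\mu)=\E\sup_{[0,R]}|\Gamma_\mu|,\qquad D=D_1 .
\]
Adding measures corresponds to adding independent processes. Therefore $D_R$ is monotone and subadditive. Also, $D_R(s\mu)=\sqrt s\,D_R(\mu)$ and $D_{nR}\le nD_R$ for integers $n\ge1$. We use two known results.
\begin{itemize}
\item \emph{The Dudley--Fernique theorem} (Fernique 1975; Ledoux and Talagrand 1991, Section 13.1). With absolute constants,
\begin{equation}\label{DF}
D(\mu)\asymp|\mu|^{1/2}+\int_0^\infty\HH_{d_\mu}^{1/2}(\varepsilon)\,d\varepsilon ,
\end{equation}
and $\Gamma_\mu$ has a continuous modification if and only if $D(\mu)<\infty$.
\item \emph{Rio's theorem} (Rio 2009). Let $\xi_1,\dots,\xi_n$ be i.~i.~d. with mean $0$ and variance $1$. The quadratic Wasserstein distance between $n^{-1/2}\sum\xi_k$ and $N(0,1)$ is at most $C(\E\xi_1^4/n)^{1/2}$.
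\end{itemize}
Each of the two terms of $Z_G$ is a conditional expectation of the corresponding integral over $\R$, which is stationary. Jensen's inequality thus gives
\begin{equation}\label{ZG}
\E\|Z_G\|\le C\,D_{b-a}(|G^*|^2),\qquad \E Z_G(\tau)^2\le C\|G^*\|_2^2 .
\end{equation}

\section{A criterion and a rate of asymptotic normality of $\hZ$ in $C[a,b]$}

Let $\sigma^2(t)=\int f(\lambda)\sin^2(t\lambda/2)\,d\lambda$, so that $\sigma=d_f/2$. In all limits, $T\to\infty$ and $\Delta\to\infty$ with no relation between them.

\begin{thm}\label{T1}
The following statements are equivalent\/{\rm :}
\begin{itemize}
\item[{\rm (I)}] $\int_{0+}\HH_\sigma^{1/2}(\varepsilon)\,d\varepsilon<\infty${\rm ;}
\item[{\rm (II)}] $Y$ has a continuous modification{\rm ;}
\item[{\rm (III)}] $Z$ has a continuous modification on $[a,b]$, and $\WW(\hZ,Z)\to0${\rm ;}
\item[{\rm (IV)}] $\hZ$ converges weakly in $C[a,b]${\rm ;}
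\item[{\rm (V)}] $\|\hZ\|$ does not tend to infinity in probability{\rm ;}
\item[{\rm (VI)}] $\Pb\{\|Z\|<\infty\}>0$.
\end{itemize}
\end{thm}

\begin{rem}
Statement (II) is a standing assumption in (Blazhievska and Zaiats 2019), so their Theorem~3.1 holds with (\ref{old}) deleted. Their spectral test $\int f(\lambda)\log^{4+\beta}(1+|\lambda|)\,d\lambda<\infty$, $\beta>0$, may be replaced by Hunt's condition for (II), in which the exponent is $1+\beta$. Example~\ref{E1} shows that (I) is strictly weaker than (\ref{old}).\hfill$\triangleleft$
\end{rem}

\begin{thm}\label{T2}
Let $R>0$ and $T\ge4R$. The Wiener processes $W$ and $B$ can be defined on one probability space in such a way that, for all $H$ and $\Delta$,
\begin{equation}\label{main}
\E\sup_{|\tau|\le R}|\hZ(\tau)-Z(\tau)|\le C\,D_R(q),\qquad \sup_{|\tau|\le R}\E|\hZ(\tau)-Z(\tau)|^2\le C\|q\|_1 ,
\end{equation}
where
\[
q(\lambda)=\int|H^*(\lambda+u)-H^*(\lambda)|^2p_T(u)\,du+f(\lambda)\Big(\frac RT+(m_\Delta^2*p_T)(\lambda)\Big).
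\]
For fixed $R$, one always has $\|q\|_1\to0$, and\/ {\rm (I)} implies $D_R(q)\to0$.
\end{thm}

We say that the system has \emph{short memory} if $H_1(t)=tH(t)$ is in $L_2(\R)$ and both $H$ and $H_1$ satisfy (I). This implies $H\in L_1(\R)$.

\begin{thm}\label{T3}
{\rm (i)} Every compactly supported $H$ satisfying\/ {\rm (I)} has short memory.

{\rm (ii)} Suppose that the system has short memory and that the functions $g_\Delta^*$, $\Delta\ge1$, have a common Lipschitz constant. Then $\beta_\Delta=D(m_\Delta^2f)\to0$. For $R\ge1$, $T\ge4R$ and $\Delta\ge1$, the coupling of Theorem~\ref{T2} satisfies
\[
\E\sup_{|\tau|\le R}|\hZ(\tau)-Z(\tau)|\le K\sqrt{\log(2R)}\,\Big(\sqrt{R/T}+\beta_\Delta\Big),
\]
with $K$ independent of $R$. In particular, $\WW(\hZ,Z)\le K(T^{-1/2}+\beta_\Delta)$ for large $T$.

{\rm (iii)} Suppose that the system has short memory and that $\int\big(\Rea[e^{i\lambda\tau}H^*(\lambda)]\big)^3d\lambda\ne0$ for some $\tau\in[a,b]$. Then $\liminf\sqrt T\,\WW(\hZ,Z)>0$.
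\end{thm}

Three lemmas precede the proofs. Part (a) of the first is the Fernique--Marcus--Pisier concavity property; we include its proof.

\begin{lem}\label{L1}
{\rm (a)} If $\mu$ is a random measure with $\E|\mu|<\infty$, then $\E D_R(\mu)\le C\,D_R(\E\mu)$.

{\rm (b)} Let $\nu$ be $\mu*p_T$ with $T\ge1$, or the convolution of $\mu$ with a probability measure on $[-1,1]$, or the image of $\mu$ under a map moving each point by at most $2\pi$. Then $D(\nu)\le C\,D(\mu)$.

{\rm (c)} If $D(f)<\infty$, $0\le f_n\le K(f+f*p_{T_n})$ with $T_n\ge1$, and $\|f_n\|_1\to0$, then $D(f_n)\to0$.

{\rm (d)} $D_R(\mu)\le C\sqrt{\log(2R)}\,D(\mu)$ for $R\ge1$.
\end{lem}

\begin{proof}
Let $v(\varepsilon)$ be the Lebesgue measure of $\{t\in[0,1]:d_\mu(t)\le\varepsilon\}$. A ball of radius $\varepsilon$ has measure at most $2v(\varepsilon)$. The translates of the above set by points of $[0,1]$ with mutual $d_\mu$-distances greater than $2\varepsilon$ are disjoint subsets of $[0,2]$. Hence
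\begin{equation}\label{vol}
\NN_{d_\mu}(\varepsilon)\ge\frac1{2v(\varepsilon)},\qquad \NN_{d_\mu}(2\varepsilon)\le\frac2{v(\varepsilon)} .
\end{equation}
For a function $d\ge0$ on $[0,1]$ with non-decreasing rearrangement $\bar d$, put
\[
\JJ(d)=\int_0^1\bar d(u)w(u)\,du,\qquad w(u)=\frac1{u\sqrt{\log(e/u)}} .
\]
By Fubini's theorem, $\JJ(d_\mu)=2\int_0^\infty\big(\sqrt{\log(e/v(\varepsilon))}-1\big)d\varepsilon$. Since $d_\mu\le2|\mu|^{1/2}$, formulas (\ref{DF}) and (\ref{vol}) give
\begin{equation}\label{J}
D(\mu)\asymp|\mu|^{1/2}+\JJ(d_\mu).
\end{equation}

(a) A change of time reduces the claim to $R=1$. As $w$ decreases, $\JJ$ is a positive mixture of the functionals $\int_0^s\bar d=\inf_A\int_Ad$, where $A\subset[0,1]$ has measure $s$. Therefore $\E\JJ(d_\mu)\le\JJ(\E d_\mu)\le\JJ(d_{\E\mu})$, and (\ref{J}) applies.

(b) We have $|e^{i(\lambda+u)t}-1|\le|e^{i\lambda t}-1|+|e^{iut}-1|$ and $d_{p_T}^2(t)=2(1-e^{-t/T})$. So in all three cases $|\nu|=|\mu|$ and
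\[
d_\nu^2(t)\le C\big(d_\mu^2(t)+|\mu|t\big)\le C\,d^2_{\mu+|\mu|p_1}(t),\qquad 0\le t\le1 .
\]
By (\ref{J}), $D(\nu)\le C\big(D(\mu)+|\mu|^{1/2}D(p_1)\big)$. Here $D(p_1)<\infty$, because $\Gamma_{p_1}$ is an Ornstein--Uhlenbeck process.

(c) The last display gives $d_{f_n}\le Kd_{f+\|f\|_1p_1}$, while $d_{f_n}\to0$ uniformly. Apply dominated convergence to the rearrangements in (\ref{J}).

(d) The covering numbers of $[0,R]$ are at most $2R\,\NN_{d_\mu}$. Apply (\ref{DF}) to $\Gamma_\mu(R\,\cdot)$.
\end{proof}

Let $I_2$ be the double Wiener--It\^o integral with respect to $W$. For a real kernel $\kappa\in L_2(\R^2)$, not necessarily symmetric, put
\[
f_\kappa(\lambda)=\int\Big|\int e^{-i\lambda s}\kappa(s,t)\,ds\Big|^2dt .
\]

\begin{lem}\label{L2}
Let $A\subset\R$ be a Borel set and let $U(\tau)=I_2\big(\I_A(s)\kappa(s-\tau,t)\big)$. Then
\[
\E\|U\|\le C\,D_{b-a}(f_\kappa),\qquad \sup_{\tau\in\R}\E U(\tau)^2\le C\|f_\kappa\|_1 .
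\]
\end{lem}

\begin{proof}
The second bound follows from $\E U(\tau)^2\le2\|\kappa\|_2^2$. For the first, let $W'$ be an independent copy of $W$. Then $W_\pm=(W\pm W')/\sqrt2$ are independent Wiener processes, and
\[
I_2(h)=2\,\E\Big[\iint h(s,t)\,dW_+(s)\,dW_-(t)\,\Big|\,W\Big],\qquad h\in L_2(\R^2).
\]
Indeed, for $h=h_1\otimes h_2$ both sides equal $\int h_1dW\int h_2dW-\int h_1h_2$, and the general case follows by linearity and continuity. In the decoupled integral, inserting $\I_A(s)$ amounts to conditioning on $W_-$ and on the restriction of $dW_+$ to $A$. Two applications of Jensen's inequality give
\[
\E\|U\|\le2\,\E\sup_{\tau\in[a,b]}\Big|\int\phi(s-\tau)\,dW_+(s)\Big|,\qquad \phi(s)=\int\kappa(s,t)\,dW_-(t).
\]
Given $W_-$, the last process is stationary Gaussian with spectral density $|\phi^*|^2/2\pi$. Since $\E|\phi^*|^2=f_\kappa$, Lemma~\ref{L1}(a) completes the proof.
\end{proof}

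Note that $\hZ(\tau)=I_2(\kappa_\Delta(s-\tau,t))$, where
\[
\kappa_\Delta(s,t)=\frac1{c\sqrt T}\int_0^TH(x-s)g_\Delta(x-t)\,dx .
\]
Let $e_\lambda(x)=e^{-i\lambda x}\I_{[0,T]}(x)$, so that $|e_\lambda^*(u)|^2=2\pi T\Phi_T(\lambda+u)$. The Fourier transform of $\kappa_\Delta$ in $s$ is $T^{-1/2}\overline{H^*(\lambda)}\,(e_\lambda*g_\Delta/c)(t)$. Hence $f_{\kappa_\Delta}=c^{-2}f\cdot(|g_\Delta^*|^2*\Phi_T)$, and for all $T,\Delta>0$
\begin{equation}\label{max}
\E\|\hZ\|\le\frac Cc\,D_{b-a}\big(f\cdot(|g_\Delta^*|^2*p_T)\big),\qquad \sup_{\tau\in\R}\E\hZ(\tau)^2\le K .
\end{equation}

\begin{lem}\label{L3}
Let $N$ be a power of\/ $2$, and let $\eta_1,\dots,\eta_N$ be independent standard exponential variables. There are independent $N(0,1)$ variables $\gamma_1,\dots,\gamma_N$, which are functions of the vector $(\eta_k)$, such that for all complex $z_1,\dots,z_N$
\[
\E\Big|\sum_kz_k(\eta_k-1-\gamma_k)\Big|^2\le C\,[z]^2,\qquad\text{where}\quad [z]^2=\frac1N\sum_k|z_k|^2+\sum_{k<l}\frac{|z_k-z_l|^2}{(k-l)^2}.
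\]
\end{lem}

\begin{proof}
Let $I$ run over the dyadic intervals of indices of length $n=|I|\ge2$, with halves $I'$ and $I''$. Put $S=\sum_k\eta_k$, $S_I=\sum_{k\in I}\eta_k$ and $U_I=(S_{I'}-S_{I''})/S_I$. The sum of two independent gamma variables of the same scale is independent of their ratio. By induction, $S$ and all the $U_I$ are independent. Each $U_I$ has a continuous symmetric law, and $S_I$ is a function of $S$ and of the $U_J$ with $J\supsetneq I$.

The coefficients of $(\eta_k-1)$ in the orthonormal Haar basis are $\alpha_0=N^{-1/2}(S-N)$ and $\alpha_I=n^{-1/2}S_IU_I$. Let $\alpha_0'$ and $\alpha_I'$ be the increasing transforms of $S$ and $U_I$ into $N(0,1)$ variables. Define $(\gamma_k)$ as the vector with these Haar coefficients. It is standard Gaussian.

The increasing coupling attains the quadratic Wasserstein distance, so Rio's theorem gives $\E(\alpha_0-\alpha_0')^2\le C/N$. The variable $\alpha_I$ is a normalised sum of $n/2$ independent differences of exponentials, so its distance from $N(0,1)$ is at most $Cn^{-1/2}$. Next, $1=\E\alpha_I^2\ge n\E U_I^2$, whence
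\[
\E(\alpha_I-\sqrt n\,U_I)^2=\E(S_I/n-1)^2\cdot n\E U_I^2\le1/n .
\]
Thus the distance of $\sqrt n\,U_I$ from $N(0,1)$ is also at most $Cn^{-1/2}$, and it is attained by $\alpha_I'$. It follows that $\E(\alpha_I-\alpha_I')^2\le C/n$.

The error $\alpha_I-\alpha_I'$ is odd in $U_I$. Neither $\alpha_0-\alpha_0'$ nor the errors with $J\ne I$, $|J|\ge|I|$, involve $U_I$. So the errors are orthogonal, and the expectation in the lemma is at most
\[
\frac C{N^2}\Big|\sum_kz_k\Big|^2+\sum_I\frac C{|I|^2}\Big|\sum_{I'}z_k-\sum_{I''}z_l\Big|^2\le\frac CN\sum_k|z_k|^2+\sum_I\frac C{|I|^2}\sum_{k\in I',\,l\in I''}|z_k-z_l|^2 .
\]
Each pair $k<l$ occurs for exactly one $I$, and then $|I|>l-k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Replace $H$, $g_\Delta$, $T$ by $R^{1/2}H(R\,\cdot)$, $Rg_\Delta(R\,\cdot)$, $T/R$, and replace $W$, $B$ by $R^{-1/2}W(R\,\cdot)$, $R^{-1/2}B(R\,\cdot)$. This changes time by the factor $R$ in $\hZ$, $Z$ and $\Gamma_q$. So in proving (\ref{main}) we may assume that $R=1$ and $T\ge4$. Call a process \emph{negligible} if it obeys both bounds (\ref{main}) in place of $\hZ-Z$. Write $q=\omega+f\cdot(m_\Delta^2*p_T)$, where
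\[
\omega(\lambda)=\int|H^*(\lambda+u)-H^*(\lambda)|^2p_T(u)\,du+f(\lambda)/T .
\]

\emph{Step 1: truncation of $H$.} Fix a smooth $\chi$ supported in $[-1/4,1/4]$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $F(t)=H(t)\chi(t/T)$ and $\varphi(u)=T\chi^*(Tu)/2\pi$. Then $\int\varphi=1$, $|\varphi|\le Cp_T$, and
\begin{equation}\label{conv}
F^*(\lambda+u)-H^*(\lambda)=\int[H^*(\lambda+v)-H^*(\lambda)]\,\varphi(u-v)\,dv .
\end{equation}
For $|u|\le\pi/T$, we have $|\varphi(u-v)|\le Cp_T(v)$ and $|\varphi(u-v)-\varphi(-v)|\le CT|u|p_T(v)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{F1}
|F^*(\lambda+u)-H^*(\lambda)|^2\le C\omega(\lambda),\quad |F^*(\lambda+u)-F^*(\lambda)|^2\le CT^2u^2\omega(\lambda),\qquad |u|\le\pi/T .
\end{equation}
By (\ref{conv}) and $p_T*p_T\le2p_T$, we also have $\int|F^*(\lambda+u)-H^*(\lambda)|^2p_T(u)\,du\le C\omega(\lambda)$. Since $u^{-2}\le CTp_T(u)$ for $|u|>\pi/T$, these bounds yield
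\begin{equation}\label{F2}
|F^*(\lambda)|^2+\int|F^*(\lambda+u)-F^*(\lambda)|^2\frac{du}{u^2}\le CT\omega(\lambda).
\end{equation}
By (\ref{ZG}) and (\ref{F1}), the process $Z-Z_F$ is negligible for any $B$.

\emph{Step 2: removal of $g_\Delta$.} Let $V_G(\tau)=T^{-1/2}I_2\big(G(t-s+\tau)\I_{[0,T]}(t)\big)$. The process $\hZ-V_H$ has the form considered in Lemma~\ref{L2}. The computation leading to (\ref{max}), with $e_\lambda*g_\Delta/c-e_\lambda$ in place of $e_\lambda*g_\Delta/c$, shows that its kernel has $f_\kappa=f\cdot(m_\Delta^2*\Phi_T)\le3q$. The kernel of $V_H-V_F$ has $f_\kappa=|H^*-F^*|^2\le C\omega$. So $\hZ-V_F$ is negligible.

\emph{Step 3: antiperiodic extension.} Put $F^\circ(x)=\sum_{j\in\mathbf Z}(-1)^jF(x+jT)$ and
\[
V^\circ(\tau)=T^{-1/2}I_2\big(F^\circ(t-s+\tau)\I_{[0,T]}(s)\I_{[0,T]}(t)\big).
\]
For $|\tau|\le1$, only $j=0,\pm1$ contribute. Let $\kappa_-(x,t)$ and $\kappa_+(x,t)$ be the function $T^{-1/2}F(t-x)\I_{[0,T]}(t)$ multiplied by $\I_{\{x\le1\}}$ and by $\I_{\{x\ge T-1\}}$, respectively. The kernel of $V_F(\tau)-V^\circ(\tau)$ is
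\[
\I_{\{s<0\}}\kappa_-(s-\tau,t)+\I_{\{s>T\}}\kappa_+(s-\tau,t)+\I_{[0,T]}(s)\big[\kappa_-(s-T-\tau,t)+\kappa_+(s+T-\tau,t)\big].
\]
Translations do not change $f_\kappa$. By Lemma~\ref{L2}, $V_F-V^\circ$ is negligible once we show that $f_{\kappa_\pm}\le C\omega$.

Fix $\lambda$, and let $G(y)=e^{-i\lambda y}F(y-1)$ and $\Psi(t)=\int_t^\infty G(y)\,dy-G^*(0)\I_{\{t<0\}}$. The function $\Psi$ has compact support, and $iu\Psi^*(u)=G^*(0)-G^*(u)$. By (\ref{F2}),
\[
Tf_{\kappa_-}(\lambda)=\int_0^T|\Psi(t)|^2dt\le\frac1{2\pi}\int|e^{-iu}F^*(\lambda+u)-F^*(\lambda)|^2\frac{du}{u^2}\le CT\omega(\lambda).
\]
The reflection $(x,t)\mapsto(T-x,T-t)$ turns $\kappa_+$ into the kernel $\kappa_-$ built from $F(-\,\cdot)$. The transform of $F(-\,\cdot)$ is $\overline{F^*}$, so the same bound holds for $\kappa_+$.

\emph{Step 4: diagonalisation.} Let $\lambda_k=(2k+1)\pi/T$ and $h_k=F^*(\lambda_k)$, $k\in\mathbf Z$. Then $F^\circ(x)=T^{-1}\sum_kh_ke^{i\lambda_kx}$ in $L_2$ of every bounded interval. The functions $T^{-1/2}e^{i\lambda_kt}$ are orthonormal on $[0,T]$, and $\lambda_{-1-k}=-\lambda_k$. Therefore the variables $\eta_k=T^{-1}|\int_0^Te^{i\lambda_kt}dW(t)|^2$, $k\ge0$, are independent standard exponentials, and
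\begin{equation}\label{diag}
V^\circ(\tau)=\frac2{\sqrt T}\Rea\sum_{k\ge0}h_ke^{i\lambda_k\tau}(\eta_k-1).
\end{equation}
For $|\tau|\le1$, the integrand of $Z_F(\tau)$ vanishes when $s>T/2$. When $s\le T/2$, we may replace $F$ by $F^\circ$ in it. Hence
\begin{equation}\label{diagZ}
Z_F(\tau)=\frac2{\sqrt T}\Rea\sum_{k\ge0}h_ke^{i\lambda_k\tau}\gamma_k,\qquad \gamma_k=\frac2{\sqrt T}\int_0^{T/2}\cos(\lambda_ks)\,dB(s).
\end{equation}
Both series converge in mean square. The functions $2T^{-1/2}\cos(\lambda_ks)$, $k\ge0$, form an orthonormal basis of $L_2[0,T/2]$. So every standard Gaussian sequence $(\gamma_k)$ determines a Wiener process $B$ on $[0,T/2]$, which we continue independently beyond $T/2$.

\emph{Step 5: coupling in frequency bands.} Let $N$ be the power of $2$ in $(T/2,T]$. Construct $(\gamma_k)$ by applying Lemma~\ref{L3} separately to each block $M_j=\{jN,\dots,(j+1)N-1\}$, $j\ge0$. This construction involves neither $H$ nor $\Delta$. Let $\Lambda_k=[\lambda_k-\pi/T,\lambda_k+\pi/T)$ and $Q_j=\bigcup_{k\in M_j}\Lambda_k$. The interval $Q_j$ has length at most $2\pi$; call its left endpoint $\theta_j$.

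By (\ref{F1}), $|h_k-H^*(\lambda)|^2\le C\omega(\lambda)$ for $\lambda\in\Lambda_k$. For $\lambda\in\Lambda_k$, $\lambda'\in\Lambda_l$ and $k\neq l$, we have $(k-l)^{-2}\le Cp_T(\lambda-\lambda')/T$. Averaging over these intervals gives $|h_k|^2\le CT^2\int_{\Lambda_k}\omega$ and
\[
\frac{|h_k-h_l|^2}{(k-l)^2}\le CT\int_{\Lambda_k}\int_{\Lambda_l}|H^*(\lambda)-H^*(\lambda')|^2p_T(\lambda-\lambda')\,d\lambda'd\lambda+\frac{CT}{(k-l)^2}\int_{\Lambda_k\cup\Lambda_l}\omega .
\]
Summing, we obtain $[(h_k)_{k\in M_j}]^2\le CT\int_{Q_j}\omega$.

For an integer $r\ge0$, put
\[
\rho_{j,r}=T^{-1/2}\sum_{k\in M_j}z_k(\eta_k-1-\gamma_k),\qquad z_k=h_k(\lambda_k-\theta_j)^r .
\]
Here $|z_k|\le(2\pi)^r|h_k|$ and $|z_k-z_l|\le(2\pi)^r\big(|h_k-h_l|+r|h_l||k-l|/T\big)$. So Lemma~\ref{L3} gives
\begin{equation}\label{rho}
\E|\rho_{j,r}|^2\le C^{r+1}\int_{Q_j}\omega .
\end{equation}
Expand $e^{i(\lambda_k-\theta_j)\tau}$ in a power series. By (\ref{diag}) and (\ref{diagZ}), the first $n$ blocks contribute to $V^\circ(\tau)-Z_F(\tau)$ the amount
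\[
2\Rea\sum_{r\ge0}\frac{(i\tau)^r}{r!}P_r(\tau),\qquad P_r(\tau)=\sum_{j<n}\rho_{j,r}e^{i\theta_j\tau}.
\]
For fixed $r$, the variables $\rho_{j,r}$ are independent and centred. Let $\xi_j,\xi_j'$ be further independent $N(0,1)$ variables. By symmetrisation and Jensen's inequality, $\E\sup_{[-1,1]}|P_r|$ is at most $C$ times the same quantity with $\rho_{j,r}$ replaced by $(\xi_j+i\xi_j')\rho_{j,r}$. Given $(\rho_{j,r})_j$, the real and imaginary parts of the new sum are each stationary Gaussian with spectral measure $\sum_{j<n}|\rho_{j,r}|^2\delta_{\theta_j}$. Lemma~\ref{L1}(a), then (\ref{rho}) and Lemma~\ref{L1}(b), give
\[
\E\sup_{[-1,1]}|P_r|\le C\,D\Big(\sum_j\E|\rho_{j,r}|^2\delta_{\theta_j}\Big)\le C^{r+1}D(\omega).
\]
Also, $\E|P_r(\tau)|^2\le C^{r+1}\|\omega\|_1$. Sum over $r$ with the weights $1/r!$, and let $n\to\infty$ on finite sets of points $\tau$. We conclude that $V^\circ-Z_F$ is negligible. Together with Steps 1--3, this proves (\ref{main}).

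\emph{Step 6: the bound tends to zero.} Let $R$ be fixed. The first term of $q$ has integral $\int\|H^*(\cdot+u)-H^*\|_2^2\,p_T(u)\,du$, which tends to zero by continuity of translation. By (\ref{g}), $m_\Delta^2*p_T\to0$ pointwise and boundedly. Hence $\|q\|_1\to0$. Moreover, $q\le K(f+f*p_T)$. Under (I), we have $D(f)<\infty$ by (\ref{DF}), and Lemma~\ref{L1}(c) gives $D_R(q)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By the Dudley--Fernique theorem, both (I) and (II) mean that $D(f)<\infty$. In this case Dudley's theorem shows that $Z$ has a continuous modification, because $\E|Z(\tau_1)-Z(\tau_2)|^2\le C\sigma^2(\tau_1-\tau_2)$. Theorem~\ref{T2} then gives (III). The implications (III)$\Rightarrow$(IV)$\Rightarrow$(V) are immediate.

The second bound in (\ref{main}) shows that finite-dimensional distributions always converge. So for each finite $S\subset[a,b]$ and each $x>0$,
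\[
\limsup\Pb\{\|\hZ\|\le x\}\le\Pb\{\max\nolimits_S|Z|\le x\}.
\]
If (VI) fails, the right-hand side can be made arbitrarily small. This proves (V)$\Rightarrow$(VI).

Assume (VI). A countable Gaussian family which is bounded with positive probability has an integrable supremum (Fernique 1975), so $M=\E\|Z\|<\infty$. For real measurable $\psi$ with $|\psi|\le1$, put
\[
\zeta_\psi(\tau)=\sqrt{2/\pi}\int_0^\infty\psi(\lambda)H^*(\lambda)e^{i\lambda\tau}\,dB(\lambda).
\]
By (\ref{cov}), $Z$ has the law of the sum of independent copies of $\Rea\zeta_\psi$ and $\Rea\zeta_{\sqrt{1-\psi^2}}$. Thus $\E\|\Rea\zeta_\psi\|\le M$ for every such $\psi$.

We now bound the imaginary part. Let $\ell=(b-a)/3$, $J=[a+\ell,b-\ell]$ and $s_u(\lambda)=\sin\lambda u$. The identity
\[
\Rea\zeta_{\psi s_u}(\tau-u)-\Rea\zeta_{\psi s_u}(\tau+u)=2\Ima\zeta_{\psi s_u^2}(\tau)
\]
gives $\E\sup_J|\Ima\zeta_{\psi s_u^2}|\le M$ for $0\le u\le\ell$. Averaging over $u$, we may replace $s_u^2$ by
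\[
\bar s(\lambda)=\frac12-\frac{\sin2\lambda\ell}{4\lambda\ell},
\]
which is at least $1/4$ for $\lambda\ge1/\ell$. Take $\psi=\psi_0/(4\bar s)$, where $\psi_0=\I_{[1/\ell,\infty)}$. Then $\E\sup_J|\Ima\zeta_{\psi_0}|\le4M$.

The sum of independent copies of $\Rea\zeta_{\psi_0}$ and $\Ima\zeta_{\psi_0}$ has the law of $\Gamma_{2\psi_0f/\pi}$. Therefore $D_\ell(2\psi_0f/\pi)\le5M$. The function $f$ is even, and its restriction to $[-1/\ell,1/\ell]$ corresponds to a process with smooth paths. Hence $D(f)<\infty$, which is (I).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Here $H_1=\psi H$ with $\psi$ smooth and compactly supported. So $|H_1^*|^2\le Kf*p_1$, and Lemma~\ref{L1}(b) applies.

(ii) Lemma~\ref{L1}(c) gives $\beta_\Delta\to0$. We use $p_T(u)\le1/(\pi Tu^2)$. Since $|m_\Delta(\lambda+u)-m_\Delta(\lambda)|\le K\min(1,|u|)$, we have $m_\Delta^2*p_T\le2m_\Delta^2+K/T$. In the first term of $q$, use $p_T(u)\le2p_1(u)/T$ for $|u|>1$. For $|u|\le1$, use
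\[
|H^*(\lambda+u)-H^*(\lambda)|^2\le u\int_0^u|H_1^*(\lambda+v)|^2dv .
\]
With the probability density $\varrho(v)=\frac12\log(1/|v|)$ on $[-1,1]$, we obtain
\[
q\le\frac KT\big(Rf+f*p_1+|H_1^*|^2*\varrho\big)+2m_\Delta^2f .
\]
It remains to apply (\ref{main}) and Lemma~\ref{L1}(b),(d).

(iii) Take $R\ge\max(1,|\tau|)$. The scaling used above preserves the hypotheses, so we may assume that $R=1$. Write $\hZ(\tau)=I_2(A)$ and $V^\circ(\tau)=I_2(A^\circ)$ with symmetric kernels, regarded as Hilbert--Schmidt operators. Their Hilbert--Schmidt norms are bounded, and $\|A-A^\circ\|_{HS}^2\le C\|q\|_1\to0$ by Steps 2 and 3.

The operator with kernel $c\sqrt T\kappa_\Delta$ is a product of two convolutions and a projection. Since $H\in L_1(\R)$, the operator norm of $A$ is at most $KT^{-1/2}$. By (\ref{diag}), the non-zero eigenvalues of $A^\circ$ are the non-zero terms of the sequence $T^{-1/2}\Rea(h_ke^{i\lambda_k\tau})$, $k\in\mathbf Z$, where $|h_k|\le\|H\|_1$. Consequently,
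\[
|\tr A^3-\tr(A^\circ)^3|\le KT^{-1/2}\|A-A^\circ\|_{HS}=o(T^{-1/2}).
\]
The step functions equal to $\Rea(h_ke^{i\lambda_k\tau})$ on $\Lambda_k$ are uniformly bounded. By (\ref{F1}), they converge in $L_2(\R)$ to $\Rea[e^{i\lambda\tau}H^*(\lambda)]$. Hence
\[
\sqrt T\tr A^3\to\varkappa=\frac1{2\pi}\int\big(\Rea[e^{i\lambda\tau}H^*(\lambda)]\big)^3d\lambda\ne0 .
\]
If $a_j$ are the eigenvalues of $A$, then $\sum a_j^4\le K/T$, and
\[
\E e^{i\hZ(\tau)}=\prod_je^{-ia_j}(1-2ia_j)^{-1/2}=\exp\Big(-\tr A^2-\frac{4i}3\tr A^3+O(1/T)\Big).
\]
So $\sqrt T\,\E\sin\hZ(\tau)\to-\frac43\varkappa\exp(-\E Z(\tau)^2/2)\neq0$, while $\E\sin Z(\tau)=0$. The functional $\phi\mapsto\sin\phi(\tau)$ is $1$-Lipschitz on $C[a,b]$, which proves the claim.
\end{proof}

\section{Confidence intervals for the uniform norm of $\hZ$}

In this section, $Y$ is sample continuous and $H\ne0$.

\subsection{A bound on large deviations}

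\begin{thm}\label{T4}
For all positive $T$, $\Delta$ and $x$,
\[
\Pb\{\|\hZ\|>x\}\le2\exp\Big(-\frac{cx}{C\|g_\Delta^*\|_\infty\,\E\|Y\|}\Big).
\]
\end{thm}

\begin{proof}
By (\ref{max}), $\E\|\hZ\|\le Cc^{-1}\|g_\Delta^*\|_\infty\E\|Y\|$. The maximum $\xi$ of the moduli of finitely many double Wiener--It\^o integrals satisfies $\E\exp(\xi/(C\E\xi))\le2$ (de la Pe\~na and Gin\'e 1999, Section 3.2). Monotone convergence and Markov's inequality finish the proof.
\end{proof}

By (\ref{g}), this bound is uniform in $T$ and $\Delta$, and no entropy assumption on $\sqrt\sigma$ is needed.

\subsection{Bands computed from the observations}

The law of $\|Z\|$ depends on $H$, so its quantiles have to be estimated. Let $L=L(T)\to\infty$ with $L\log L=o(T)$. Define an operator $\Pi$ by
\[
(\Pi G)^*(\lambda)=\I_{[-L,L]}(\lambda)\int_{-L}^Le^{-i\lambda t}\Big(1-\frac{|t|}L\Big)G(t)\,dt ,
\]
and put $\widetilde H=\Pi\hH$. Take $B$ independent of the observations. For $0<\alpha<1$, let $\widehat x_\alpha$ be the $(1-\alpha)$-quantile of $\|Z_{\widetilde H}\|$ given the observations. It can be found by simulation.

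\begin{thm}\label{T5}
We have $\Pb\{\|\hH-\E\hH\|\le\widehat x_\alpha/\sqrt T\}\to1-\alpha$. If\/ $T$ and $\Delta$ grow so that $\sqrt T\|\E\hH-H\|\to0$, then the same holds with $H$ in place of\/ $\E\hH$.
\end{thm}

\begin{proof}
Write $\widetilde H-H=G+T^{-1/2}\Pi\hZ$, where $G=\Pi\E\hH-H$. The operator $\Pi$ is a contraction in $L_2(\R)$ and tends strongly to the identity, while $\E\hH\to H$ in $L_2(\R)$. So $\|G\|_2\to0$. Also, $|G^*|^2\le K(f+f*\Phi_L)$, and Lemma~\ref{L1}(c) gives $D(|G^*|^2)\to0$.

If $\mu$ is supported in $[-L,L]$, then $d_\mu(t)\le|\mu|^{1/2}\min(2,Lt)$, and (\ref{DF}) gives $D(\mu)\le C\sqrt{|\mu|\log(2L)}$. By (\ref{max}), $\E\|\Pi\hZ\|_2^2\le KL$. Hence
\[
\E D\big(|\widetilde H^*-H^*|^2\big)\le C\,D(|G^*|^2)+K\sqrt{L\log(2L)/T}\to0 .
\]
By (\ref{ZG}), the Wasserstein distance between the conditional law of $\|Z_{\widetilde H}\|$ and the law of $\|Z\|$ tends to zero in probability.

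The distribution function $\Theta$ of $\|Z\|$ is continuous except possibly at the left end of its support (Tsirel'son 1975). That end is $0$, since a centred Gaussian measure on a separable Banach space charges every ball about the origin. An atom at $0$ would force $H$ to be odd about every point of $[a,b]$. Then $H$ would be periodic and hence zero. So $\Theta$ is continuous.

It follows that $\Theta(\widehat x_\alpha)\to1-\alpha$ in probability. By Theorem~\ref{T1}, $\Theta(\|\hZ\|)$ is asymptotically uniform on $[0,1]$. These two facts give the first claim. The second follows in the same way, because $\sqrt T\|\hH-H\|-\|\hZ\|\to0$.
\end{proof}

\section{Examples of IRF components}

In both examples, $g_\Delta$ is the Bartlett window $c\Delta(1-\Delta|t|)_+$ or the Laplace window $\frac{c\Delta}2e^{-\Delta|t|}$. Their transforms are $c\big(\frac{\sin(\lambda/2\Delta)}{\lambda/2\Delta}\big)^2$ and $\frac{c\Delta^2}{\Delta^2+\lambda^2}$. They satisfy (\ref{g}) and the Lipschitz assumption of Theorem~\ref{T3}.

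\begin{expl}[\textbf{A lacunary kernel}]\label{E1}
Let $p>1$, and let $\psi$ be smooth, compactly supported and equal to $1$ on $[0,2]$. Put
\[
H(t)=\psi(t)\sum_{k\ge1}k^{-p/2}\cos(2\pi2^kt),\qquad s^2(t)=\sum_{k\ge1}k^{-p}\big(1-\cos(2\pi2^kt)\big).
\]

\paragraph{The entropy.} Since $\sigma(t)=\sqrt{\pi/2}\,\|H(\cdot+t)-H\|_2$, we have $s(t)\le\sigma(t)\le K(s(t)+t)$ on $[0,1]$. Splitting the sum at $k=\frac12\log_2(1/t)$ gives $\sigma^2(t)\le K\log^{1-p}(1/t)$ for small $t$. Conversely, $s^2(t)\le n^{1-p}/2$ implies $\sum_{k\le n}\cos(2\pi2^kt)\ge n/2$. At such points the Riesz product $\prod_{k\le n}\big(1+\frac14\cos(2\pi2^kt)\big)$ is at least $e^{n/16}$. Its integral over $[0,1]$ is $1$, so these points have measure at most $e^{-n/16}$. In view of (\ref{vol}), as $\varepsilon\to0$,
\[
\HH_\sigma(\varepsilon)\asymp\varepsilon^{-2/(p-1)},\qquad \HH_{\sqrt\sigma}(\varepsilon)=\HH_\sigma(\varepsilon^2)\asymp\varepsilon^{-4/(p-1)} .
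\]

\paragraph{Conclusions.} Condition (\ref{old}) holds only for $p>5$. By Theorem~\ref{T1}, the CLT in $C[a,b]$ holds exactly for $p>2$. In this whole range $H$ is continuous, and Theorem~\ref{T3}(ii) applies. For $1<p\le2$, the norm $\|\hZ\|$ tends to infinity in probability.\hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{The first-order low-pass filter}]\label{E2}
Let $H(t)=e^{-t}\I_{[0,\infty)}(t)$ and $[a,b]=[0,1]$. We show that, for all large $T$ and $\Delta$,
\[
\WW(\hZ,Z)\asymp\frac1{\sqrt T}+\sqrt{\frac{\log\Delta}\Delta}.
\]
Thus Theorem~\ref{T2} gives the exact order in both parameters for this system.

\paragraph{The upper bound.} Here $H^*(\lambda)=1/(1+i\lambda)$, and the system has short memory. For both windows, $m_\Delta^2f\le K\Delta^{-1}p_{1/\Delta}$ and $|g_\Delta^*|^2\le K\Delta p_{1/\Delta}$. By Lemma~\ref{L1}(d), $D(p_{1/\Delta})=D_\Delta(p_1)\le C\sqrt{\log(2\Delta)}$. So $\beta_\Delta\le K\sqrt{\Delta^{-1}\log\Delta}$, and Theorem~\ref{T3}(ii) applies.

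\paragraph{The lower bound.} Since $\Rea H^*>0$, Theorem~\ref{T3}(iii) with $\tau=0$ gives the term $T^{-1/2}$. For the other term, consider the $2$-Lipschitz functional $\Upsilon(\phi)=\sup_{0\le\tau\le1/2}|\phi(\tau+\delta)-\phi(\tau)|$. The transform of $H(\cdot+\delta)-H$ is bounded by $\delta$. Applying (\ref{max}) to this kernel, and then Lemma~\ref{L1}(b), we get
\[
\E\Upsilon(\hZ)\le K\delta\sqrt{\Delta\log\Delta}.
\]
On the other hand, $Z(\tau)=Z(0)+B(\tau)-\int_0^\tau Z(s)\,ds$ for $\tau\ge0$. The independent increments of $B$ give $\E\Upsilon(Z)\ge K^{-1}\sqrt{\delta\log(1/\delta)}$ for small $\delta$. Take $\delta=\varepsilon/\Delta$ with a small fixed $\varepsilon$. Then $\E\Upsilon(Z)-\E\Upsilon(\hZ)$ is at least $(K^{-1}\sqrt\varepsilon-K\varepsilon)\sqrt{\Delta^{-1}\log\Delta}$, as required.\hfill$\Diamond$
\end{expl}

\section{Concluding remarks}

Sample continuity of the output $Y$ is necessary and sufficient for the functional CLT for the centred cross-correlogram. The same condition gives convergence in the Wasserstein distance, exponential bounds uniform in $T$ and $\Delta$, and asymptotically exact confidence bands. Sharpness of the coupling bound has been shown for the short-memory systems of Theorem~\ref{T3}(iii) and Example~\ref{E2}. The bound also holds for slowly decaying $H$, but we do not claim that it is sharp there.

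\end{document}
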